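# Limits of Second Order Cone Models for Robust Expected Utility under Box-Type Covariance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

With known mean and covariance, the worst-case expectation of a piecewise-linear concave utility is the value of a second order cone program (SOCP). When the covariances of the $n$ assets are only known to lie in intervals, Natarajan, Sim and Uichanco need a semidefinite constraint of order $n+1$. We determine, up to a factor $n^{o(1)}$, the worst-case price of replacing it by an SOCP of polynomial size. One covariance matrix always gives a safe SOCP that inflates volatility by at most $\sqrt n$. We construct markets in which every safe SOCP of size at most $\exp(n^{\epsilon^2/4})$ inflates it by $\Omega(n^{1/2-\epsilon})$, even for long-only portfolios. If short sales are allowed and the risk model is fixed before the expected returns, a loss of the same order occurs in the true worst-case Sharpe ratio of the selected portfolio, for some expected returns. Exact formulations can require matrix inequalities of order $n/4$, and a market with nine assets has no exact SOCP of any size.

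## 1 Introduction

Suppose an investor knows the volatility of each asset but has only an interval estimate of each correlation. If she is averse to ambiguity, she values a portfolio by its lowest expected utility over all distributions consistent with these estimates. Building on Popescu [22], Natarajan, Sim and Uichanco [18] solve this problem for piecewise-linear concave utilities. With exact moments they obtain a compact SOCP (their Theorem 2.1), which they solve in seconds with thousands of linear pieces. With intervals they obtain a semidefinite program with a matrix inequality of order $n+1$ (their Theorem 2.5). Similar programs appear in Lobo and Boyd [17] and El Ghaoui et al. [8].

The semidefinite constraint can sometimes be avoided. A long-only investor can use the matrix of upper bounds if it is positive semidefinite (Tütüncü and Koenig [24]). An SOCP also suffices if the intervals are centered at a covariance matrix and have widths proportional to products of volatilities (Boyd et al. [4]). This suggests looking for an exact or approximate SOCP for general intervals, possibly tailored to the given data.

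The closest negative results concern other convex sets. Fawzi [9] and Averkov [3] show that semidefinite cones and moment cones cannot be represented with small matrix inequalities. Braun et al. [5], Braverman and Moitra [6] and Fawzi [10] limit the approximation of spectrahedra by linear programs, and Song and Parrilo [23] extend [10] to small matrix inequalities. Their approximation factors approach the square root of the dimension, but for sets that are far from centrally symmetric. Volatility is a norm, and symmetry matters here. For example, symmetrizing the unit-trace semidefinite matrices gives the nuclear norm ball, which a Euclidean ball approximates within about the *fourth* root of the dimension. The recent bounds of Kothari and Lin [15] and Pelleriti and Pokutta [20] concern problems with no small semidefinite formulation, whereas ours has one.

We exhibit a norm, given by covariance intervals alone, for which the full square root is nearly unavoidable. To our knowledge, no such formulation lower bound was known for this model. The results are the following.

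1. In Sections 2.1 and 2.2, we show that the best factor achievable for all interval data by safe SOCPs of polynomial size is $n^{1/2-o(1)}$. More generally, with at most $\exp(n^{\epsilon^2/4})$ matrix inequalities of order $q$ and correlation intervals of length at most $\delta$, a factor $\Omega(\sqrt\delta\,n^{1/2-\epsilon}/q)$ can be forced.

2. In Section 2.3, we show that exact formulations can require matrix inequalities of order at least $n/4$, however many are used. The order in [18] is therefore optimal up to a constant factor.

3. In Section 3, we extend the bounds to worst-case conditional value-at-risk. We also show that the loss affects decisions. With short sales, any small conic risk budget that is fixed before the expected returns selects, for some expected returns, only portfolios with poor worst-case Sharpe ratio.

Several tools are borrowed. Our test portfolios come from the iterated Forrelation form of Aaronson and Ambainis [1]. The bound on their volatility is a complete boundedness estimate in the sense of Arunachalam et al. [2], and Gribling and Laurent [13] express such estimates through equalities between Gram matrices. Hypercontractivity is applied to slack matrices in [10] and [23], and to the communication version of Forrelation by Girish et al. [11]. We normalize matrix factors in the spirit of Lewis [16] and Briët et al. [7]. The Ramsey argument for exact formulations is that of [9] and [3].

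## 2 Expected Utility under Box-Type Uncertainty

There are $n$ risky assets and a risk-free asset with return zero. A *utility* is a nondecreasing function $u(x)=\min_{k\le K}\{a_kx+b_k\}$ with $K\ge2$ pieces, each of which is the unique minimizer somewhere. A *box* is a set

$$\mathcal Q=\{Q\succeq0:\ \underline Q\le Q\le\overline Q\}$$

with entrywise bounds. As in [18], we require it to contain a positive definite matrix. The worst-case volatility

$$\sigma(y)=\max_{Q\in\mathcal Q}\sqrt{y'Qy}$$

is then a norm. We write $A\bullet B=\operatorname{tr}(AB)$ for symmetric matrices, and $Y=\{y\ge0:\sum_iy_i\le1\}$ for the long-only portfolios.

By Theorem 2.1 of [18], the lowest expected utility of a payoff with mean $t$ and standard deviation $\sigma$ is

$$U(t,\sigma)=\min_{\lambda\ge0,\ \sum_k\lambda_k=1}\ \sum_k\lambda_k(a_kt+b_k)-\sigma\sqrt{\sum_k\lambda_ka_k^2-\Big(\sum_k\lambda_ka_k\Big)^2}.$$

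This function is nondecreasing in $t$ and concave in $\sigma$. Moving a small weight from a piece active at $t$ to another piece shows that $U(t,\sigma)<U(t,0)$ for all $\sigma>0$. By concavity, $U$ is *strictly decreasing* in $\sigma$.

If the mean vector lies in $[\underline\mu,\overline\mu]$ and the covariance lies in $\mathcal Q$, the worst-case expected utility of $y\in Y$ is

$$\hat u(y)=U(\underline\mu'y,\sigma(y)).$$

**Definition 2.1.** *A set has an $(r,q)$-formulation if it is a linear image of a set defined by linear equations and at most $r$ linear matrix inequalities, each of order at most $q$. A concave (convex) function has one if its hypograph (epigraph) does.*

Auxiliary variables and equations are free, and the coefficients may depend in any way on the box and the utility. Linear programs have $q=1$. A second order cone splits into three-dimensional cones, each a matrix inequality of order two. Hence an SOCP whose cone dimensions sum to $r$ gives an $(r,2)$-formulation.

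**Definition 2.2.** *A function $f:Y\to\mathbb R$ is a safe approximation with factor $\rho\ge1$ if*

$$U(\underline\mu'y,\rho\,\sigma(y))\le f(y)\le\hat u(y)\qquad\forall y\in Y.$$

Such a function is a valid bound, and it is no more pessimistic than multiplying all volatilities by $\rho$. We use formulations through the following standard result.

**Proposition 1** (Yannakakis [25], Gouveia et al. [12]). *Let $C\neq\emptyset$ have an $(r,q)$-formulation. There are matrices $A_l(y)\succeq0$ of order at most $q$ such that every affine function $\phi$ that is nonnegative on $C$ can be written as*

$$\phi(y)=\beta+\sum_{l=1}^rA_l(y)\bullet B_l\qquad\forall y\in C,$$

*where $\beta\ge0$ and $B_l\succeq0$ depend only on $\phi$. Moreover, the closure of $C$ has an $(r+2,q)$-formulation.*

**Proof.** See Appendix A.

By the last statement, our results also cover conic programs whose optimal values are not attained.

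### 2.1 A Single Covariance Matrix

The benchmark comes from the classical argument behind John's ellipsoid [14].

**Proposition 2.** *Let $\mathcal M$ be a compact convex set of positive semidefinite matrices of order $q$ that contains a positive definite matrix. If $M_\star$ maximizes the determinant on $\mathcal M$, then $\operatorname{tr}(M_\star^{-1}M)\le q$ for all $M\in\mathcal M$.*

**Proof.** See Appendix A.

Let $Q_\star$ maximize the determinant on the box. Then $Q\preceq nQ_\star$ for every $Q\in\mathcal Q$, so

$$\sqrt{y'Q_\star y}\le\sigma(y)\le\sqrt{n\,y'Q_\star y}.\tag{2.1}$$

The known-moment SOCP of [18], with mean $\underline\mu$ and covariance $nQ_\star$, is therefore a safe approximation with factor $\sqrt n$. Its size is $O(n+K)$.

### 2.2 Approximate Formulations

Our main result shows that far larger SOCPs can barely improve on this factor.

**Theorem 2.1.** *Let $n\ge40$, $0<\epsilon<1/2$ and $0<\delta\le1$. Set*

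$$R=\exp\big(n^{\epsilon^2/4}\big),\qquad\Gamma=\frac{\sqrt\delta\;n^{1/2-\epsilon}}{128}.$$

*There is a box on $n$ assets, with unit variances and all intervals of length at most $\delta$, for which the following hold.*

*(a) Suppose the means are zero. For any utility, a safe approximation with factor $\rho$ that has an $(r,q)$-formulation with $r\le R$ satisfies $\rho\ge\Gamma/q$.*

*(b) There is a finite set $\mathcal T\subset Y$ of fully invested portfolios such that every $C\subseteq\mathbb R^n$ that contains $\mathcal T$ and has an $(r,q)$-formulation with $r\le R$ satisfies*

$$\sup_{y\in C}\sigma(y)\ge\frac\Gamma q\,\max_{y\in\mathcal T}\sigma(y).$$

**Proof.** See Appendix A.

For large $n$, take $\delta=1$ and $\epsilon=\sqrt{8\ln\ln n/\ln n}$, so that $R=n^{\ln n}$. For a fixed utility, the best factor that SOCPs of polynomial size achieve on all boxes then lies between

$$\frac{\sqrt n}{256}\exp\big(-\sqrt{8\ln n\,\ln\ln n}\big)\qquad\text{and}\qquad\sqrt n.$$

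We now describe the market. A box constrains each covariance separately, whereas we need many equalities between unknown covariances. These come from a fact used in Pitman's test [21]: two variables have equal variances exactly when their sum and difference are uncorrelated. Applied to two families of assets, it imposes quadratically many equalities with linearly many extra assets.

Let $m\ge2$ be a power of two, $d\ge1$ and $D=m^d$. We regard a correlation matrix as the Gram matrix of unit vectors, one per asset. Words are taken over the alphabet $[m]=\{1,\dots,m\}$, and $Ji$ is the word $J$ followed by the letter $i$. The assets are

- $v_J$, for each word $J$ of length $1,\dots,d$;
- $w^+_{Ji}$ and $w^-_{Ji}$, for each word $Ji$ of length $2,\dots,d$;
- $\bar v_I$, for each word $I$ of length $d$.

There are at most $7D$ assets. Let $\mathcal Q_0$ consist of the correlation matrices with the following *prescribed* entries:

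$$\begin{aligned}
&\langle v_J,v_{J'}\rangle=0&&\text{if }|J|\ne|J'|,\\
&\langle w^\pm_{Ji},v_J\rangle=1/\sqrt2,\quad\langle w^\pm_{Ji},v_{Ji}\rangle=\pm1/\sqrt2,\\
&\langle w^+_{Ji},w^-_{J'i}\rangle=0&&\text{if }|J|=|J'|,\\
&\langle\bar v_I,v_I\rangle=-1.
\end{aligned}\tag{2.2}$$

Let $H$ be an $m\times m$ Hadamard matrix, so that its entries are $\pm1$ and $HH'=m\,\mathrm{Id}$. For $J=(i_1,\dots,i_j)$ and a sign array $s\in\{\pm1\}^{d\times m}$, define

$$h_J=H_{i_1i_2}\cdots H_{i_{j-1}i_j},\qquad s_J=s_{1,i_1}\cdots s_{j,i_j},$$

with $h_J=1$ when $j=1$. For two sign arrays $s$ and $x$, put

$$F(s,x)=\sum_{I\in[m]^d}h_Is_Ix_I.$$

For each $I\in[m]^d$, the *test portfolio* $y(s)$ invests $1/D$ in $v_I$ if $h_Is_I=1$, and in $\bar v_I$ otherwise.

**Proposition 3.** *(a) For all $s$ and all $Q\in\mathcal Q_0$, we have $y(s)'Qy(s)\le m/D$.*

*(b) For each sign array $x$, there are a matrix $G_x\in\mathcal Q_0$ and a linear function $\ell_x$ such that $y'G_xy\ge\ell_x(y)^2$ for all $y$, and $\ell_x(y(s))=F(s,x)/D$ for all $s$.*

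**Proof.** See Appendix A.

By (a), every test portfolio is well diversified. By (b), a formulation that certifies this must also certify that $F$ is much smaller than $D$. The next result limits such certificates.

**Proposition 4.** *Suppose that, for all sign arrays $s$ and $x$,*

$$T-F(s,x)=\beta(x)+\sum_{l=1}^rA_l(s)\bullet B_l(x),$$

*where $\beta(x)\ge0$ and the matrices are positive semidefinite of order at most $q$. Then $T\ge D/(6qL^d)$ for every $L\ge\max\{1,\ln r\}$.*

**Proof.** See Appendix A.

The box in Theorem 2.1 relaxes (2.2) slightly and confines the other correlations to intervals of length $\delta$. For $\delta=1$, the proof shows that the test portfolios have worst-case volatility at most $11n^{-(1-\epsilon)/2}$. Yet an SOCP of size at most $R$ cannot certify a common bound below $n^{-\epsilon/2}/24$ for them. Since a single asset has volatility one, the SOCP misses nearly all of the diversification.

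The market contains nearly redundant assets, so the theorem leaves room for better approximations on well-conditioned boxes. We also do not claim that the dependence on $q$ is optimal.

### 2.3 Exact Formulations

For exact formulations, no finite number of small constraints is enough.

**Theorem 2.2.** *For every $n\ge5$, there is a box on $n$ assets, with known variances and each covariance either known or unrestricted, with the following property. For zero means and any utility, the function $\hat u$ on $Y$ has no $(r,q)$-formulation with $q<n/4$, for any $r$. In particular, there is no exact SOCP when $n\ge9$.*

**Proof.** See Appendix A.

The proof realizes the Toeplitz correlation matrices as a face of the unit ball of $\sigma$. We do not know whether nine is the smallest number of assets for which an SOCP can fail to exist.

## 3 Connection to Risk Measures and Optimal Portfolios

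### 3.1 Worst-Case Conditional Value-at-Risk

For $u(x)=\min\{ax,0\}$ with $a>1$, the optimized certainty equivalent defines conditional value-at-risk. By Proposition 5(a) of [18], its worst case for $y\in Y$ is

$$\mathrm{WCVaR}(y)=-\underline\mu'y+\sqrt{a-1}\,\sigma(y).$$

With zero means, (2.1) approximates this risk within a factor $\sqrt n$.

**Proposition 5.** *Take zero means and the box of Theorem 2.1. If $\mathrm{WCVaR}\le f\le\rho\,\mathrm{WCVaR}$ on $Y$ and the convex function $f$ has an $(r,q)$-formulation with $r\le R$, then $\rho\ge\Gamma/q$.*

**Proof.** See Appendix A.

### 3.2 Worst-Case Sharpe Ratio

A model that overstates risk may still select good portfolios. Multiplying $\sigma$ by a constant, for example, leaves the optimal mix of risky assets unchanged. We therefore drop the safety requirement and judge a model only by its decisions.

Allow short sales, and let the mean $\mu\ne0$ be known. The worst-case expected utility is $U(\mu'y,\sigma(y))$. The best utility obtainable by scaling a portfolio $y$ thus depends only on its worst-case Sharpe ratio $\mu'y/\sigma(y)$. The optimal ratio is the dual norm

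$$\sigma^*(\mu)=\max_{y\ne0}\frac{\mu'y}{\sigma(y)}.$$

It is attained by maximizing $\mu'y$ over the risk budget $\{y:\sigma(y)\le1\}$. Consider replacing this budget by a simpler one that does not depend on $\mu$.

**Definition 3.1.** *A compact convex set $C\subset\mathbb R^n$ is a $\rho$-surrogate, for $\rho\ge1$, if for every $\mu\ne0$ some maximizer $y\ne0$ of $\mu'y$ over $C$ satisfies $\mu'y/\sigma(y)\ge\sigma^*(\mu)/\rho$.*

**Theorem 3.1.** *(a) For every box, the ellipsoid $\{y:y'Q_\star y\le1\}$ is a $\sqrt n$-surrogate.*

*(b) For the box of Theorem 2.1, every $\rho$-surrogate that has an $(r,q)$-formulation with $r\le R/2$ satisfies $\rho\ge\Gamma/(24q)$.*

**Proof.** See Appendix A.

The portfolio in (a) is the ordinary Markowitz portfolio for $Q_\star$. Up to a factor $n^{o(1)}$, its guarantee over all boxes is the best available from SOCP risk budgets of polynomial size.

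## A Proofs

**Proof of Proposition 1:** Write $C=\pi(\mathcal Z)$, where $\pi$ is linear and $\mathcal Z$ is defined by equations and inequalities $M_l(\zeta)\succeq0$. Let $\mathcal A$ be the affine hull of $\mathcal Z$, and let $\zeta_0$ be a relative interior point.

If $M_l(\zeta_0)w=0$, the affine function $w'M_l(\zeta)w$ is nonnegative on $\mathcal Z$ and vanishes at $\zeta_0$. It therefore vanishes on $\mathcal Z$. Hence $M_l(\zeta)w=0$ on $\mathcal Z$, and so on $\mathcal A$. Compressing each $M_l$ to the range of $M_l(\zeta_0)$ thus gives a strictly feasible description of $\mathcal Z$ within $\mathcal A$.

By conic duality, $\phi\ge0$ on $C$ if and only if there are $\beta\ge0$ and $B_l\succeq0$ with

$$\phi(\pi\zeta)=\beta+\sum_lM_l(\zeta)\bullet B_l\qquad\forall\zeta\in\mathcal A.$$

Define $A_l(y)$ by evaluating $M_l$ at a fixed preimage of $y$ in $\mathcal Z$. This proves the first claim.

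The displayed identity is a finite linear system in $(\phi,\beta,B_1,\dots,B_r)$, so the polar of $C$ has an $(r+1,q)$-formulation. Translating so that $0\in C$ and taking polars twice gives the second claim. □

**Proof of Proposition 2:** The derivative of $\log\det$ at $M_\star$ in the direction $M-M_\star$ is $\operatorname{tr}(M_\star^{-1}M)-q$. By optimality, it is nonpositive. □

**Proof of Proposition 3:** (a) Take unit vectors with Gram matrix $Q$. By (2.2), the vector $(v_J\pm v_{Ji})/\sqrt2$ has length one and has inner product one with $w^\pm_{Ji}$. Hence

$$w^\pm_{Ji}=(v_J\pm v_{Ji})/\sqrt2.$$

Similarly, $\bar v_I=-v_I$. The first and third lines of (2.2) now give

$$\langle v_{Ji},v_{J'i}\rangle=\langle v_J,v_{J'}\rangle\qquad\text{whenever }|J|=|J'|<d.\tag{A.1}$$

Let $\xi^j_i$ be the sum of $h_Js_Jv_J$ over the words $J$ of length $j$ that end in $i$. Then $\sum_i\|\xi_i^1\|^2=m$, and

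$$\xi_i^{j+1}=s_{j+1,i}\sum_{l=1}^mH_{li}\sum_{\substack{|J|=j\\ J\text{ ends in }l}}h_Js_Jv_{Ji}.$$

By (A.1), replacing each $v_{Ji}$ by $v_J$ preserves the length of this vector. Using $HH'=m\,\mathrm{Id}$, we obtain

$$\sum_i\|\xi_i^{j+1}\|^2=\sum_i\Big\|\sum_lH_{li}\xi_l^j\Big\|^2=m\sum_l\|\xi_l^j\|^2.$$

Thus $\sum_i\|\xi_i^d\|^2=D$. The Cauchy–Schwarz inequality gives

$$y(s)'Qy(s)=\frac1{D^2}\Big\|\sum_i\xi_i^d\Big\|^2\le\frac mD.$$

(b) Let $e_1,\dots,e_d$ be orthonormal, and set

$$v_J=x_Je_{|J|},\qquad w^\pm_{Ji}=(v_J\pm v_{Ji})/\sqrt2,\qquad\bar v_I=-v_I.$$

These are unit vectors. They satisfy (2.2) because $x_{Ji}x_{J'i}=x_Jx_{J'}$ when $|J|=|J'|$. Let $G_x$ be their Gram matrix, and let $\ell_x(y)$ be the $e_d$-coordinate of their linear combination with weights $y$. Both claims follow directly. □

**Proof of Proposition 4:** Let $s$ and $x$ be independent and uniform. All expectations and $L_p$ norms refer to this distribution. Put $p=1+1/L\in(1,2]$ and $S_l=A_l(s)\bullet B_l(x)\ge0$.

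The functions $s_I$ are distinct Fourier characters of degree $d$. Hence $\mathrm E(F^2)=D$, and $F$ has mean zero in $s$ for each $x$. Multiplying the assumed identity by $F$ and averaging gives

$$D=-\sum_l\mathrm E(FS_l).\tag{A.2}$$

The identity also shows that $F\le T$. Negating the first row of $s$ negates $F$, so $|F|\le T$ and

$$0\le\sum_lS_l\le2T.\tag{A.3}$$

*Normalizing one term.* Fix $l$ with $S_l\not\equiv0$ and drop the index. After compressing both factors to the span of the ranges of the $A(s)$, we may assume that $\mathrm E(A)\succ0$. The set

$$\mathcal M=\{M\succeq0:\ \|A\bullet M\|_p\le1\}$$

is then compact and convex, and it contains a positive definite matrix. Let $M_\star$ maximize the determinant on it. Proposition 2 and homogeneity give

$$\operatorname{tr}(M_\star^{-1}B(x))\le q\,\|S(\cdot,x)\|_p\qquad\forall x.$$

Replace $A$ by $M_\star^{1/2}AM_\star^{1/2}$ and $B$ by $M_\star^{-1/2}BM_\star^{-1/2}$. This leaves $S$ unchanged and yields

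$$\|\operatorname{tr}A\|_p\le1,\qquad\|\operatorname{tr}B\|_p\le q\|S\|_p.\tag{A.4}$$

*Bounding its correlation with $F$.* The $(p,2)$-hypercontractive inequality (O'Donnell [19], Chapter 9) states that every real function $\psi$ on a discrete cube satisfies

$$\sum_V(p-1)^{|V|}\widehat\psi(V)^2\le\|\psi\|_p^2,$$

where $V$ ranges over the sets of coordinates. Apply it to each entry of $A$, and write $\widehat A_I=\mathrm E(s_IA(s))$. With $|\cdot|$ denoting the Frobenius norm,

$$\sum_I|\widehat A_I|^2\le L^d\sum_{i,j}\|A_{ij}\|_p^2\le L^d\big(\mathrm E|A|^p\big)^{2/p}\le L^d\|\operatorname{tr}A\|_p^2.$$

The second inequality is the triangle inequality in $\ell_{2/p}$, applied to the random vector with entries $|A_{ij}|^p$. The third uses $A\succeq0$. The same estimate holds for $\widehat B_I=\mathrm E(x_IB(x))$. By Cauchy–Schwarz and (A.4),

$$|\mathrm E(FS)|=\Big|\sum_Ih_I\,\widehat A_I\bullet\widehat B_I\Big|\le qL^d\|S\|_p.\tag{A.5}$$

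*Summing the terms.* Since $S_l\ge0$, we have $\sum_lS_l^p\le(\sum_lS_l)^p$. Hölder's inequality, (A.3) and $\ln r\le L$ then give

$$\sum_l\|S_l\|_p\le r^{1-1/p}\Big(\mathrm E\sum_lS_l^p\Big)^{1/p}\le r^{1/(L+1)}\cdot2T\le6T.$$

Combining this with (A.2) and (A.5) proves $D\le6qL^dT$. □

**Proof of Theorem 2.1:** Choose a power of two $m$ with $n^{\epsilon/2}\le m<2n^{\epsilon/2}$. Then $m\ge2$ and $7m<14n^{1/4}\le n$. Let $d\ge1$ be the largest integer with $7m^d\le n$, and set $L=n^{\epsilon^2/4}$. Since $d\le2/\epsilon$ and $D>n/(7m)$,

$$L^d\le n^{\epsilon/2},\qquad\sqrt{D/m}\ge\frac{n^{(1-\epsilon)/2}}{2\sqrt7}.\tag{A.6}$$

Extend the market of Section 2.2 to exactly $n$ assets, prescribing no new correlations. Proposition 3 remains valid: assign the vector $e_1$ to each new asset when defining $G_x$. Let $\mathcal T$ be the set of test portfolios.

*The box.* Fix $G\in\mathcal Q_0$. For $0<\eta\le\delta/2$, let $\mathcal Q_\eta$ consist of the correlation matrices that differ from $G$ by at most $\eta$ in the prescribed entries and by at most $\delta/2$ in the others. This is a box, since it contains $(1-\eta)G+\eta\,\mathrm{Id}\succ0$.

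As $\eta\downarrow0$, these compact sets decrease to a subset of $\mathcal Q_0$. Since $\mathcal T$ is finite, Proposition 3(a) lets us fix $\eta>0$ such that the box $\mathcal Q_\eta$ satisfies

$$\sigma_0:=\max_{y\in\mathcal T}\sigma(y)\le2\sqrt{m/D}.\tag{A.7}$$

This box also contains $(1-\delta/4)G+(\delta/4)G_x$ for every $x$. Therefore

$$\sigma(y)\ge\tfrac12\sqrt\delta\;\ell_x(y)\qquad\forall x,\ \forall y\in\mathbb R^n.\tag{A.8}$$

*Part (b).* Let $\tau=\sup_C\sigma$, which we may assume finite, and put $T=2D\tau/\sqrt\delta$. By (A.8), each affine function $T-D\ell_x$ is nonnegative on $C$. Its value at $y(s)\in C$ is $T-F(s,x)$. Proposition 1 supplies the factorization required in Proposition 4, and so

$$\tau\ge\frac{\sqrt\delta}{12qL^d}.$$

Using (A.6), (A.7) and $48\sqrt7<128$, we conclude that

$$\frac\tau{\sigma_0}\ge\frac{\sqrt\delta\,\sqrt{D/m}}{24qL^d}\ge\frac{\sqrt\delta\;n^{1/2-\epsilon}}{48\sqrt7\,q}\ge\frac\Gamma q.$$

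*Part (a).* The set $C=\{y\in Y:f(y)\ge U(0,\rho\sigma_0)\}$ is a slice of the hypograph of $f$, so it has an $(r,q)$-formulation. It contains $\mathcal T$ by the lower inequality in Definition 2.2. The upper inequality and the strict monotonicity of $U$ give $\sigma\le\rho\sigma_0$ on $C$. Part (b) now yields $\rho\ge\Gamma/q$. □

**Proof of Theorem 2.2:** It suffices to treat $n=4q+1$. Additional assets can be given unit variance and zero covariance with all others, and then held with zero weight.

*The box.* Let $e_0,\dots,e_{2q}$ be the standard basis of $\mathbb R^{2q+1}$. For $N\in\{2q-1,2q\}$, define

$$\mathcal E_N=\{e_i+e_{N-i}:0\le i\le N/2\},\qquad\mathcal O_N=\{e_i-e_{N-i}:0\le i<N/2\}.$$

These $4q+1$ vectors index the assets and form the rows of a matrix $Z$. It has full column rank, since $\mathcal E_{2q}\cup\mathcal O_{2q}$ is a basis. Call a pair of assets *free* if one lies in $\mathcal E_N$ and the other in $\mathcal O_N$, for the same $N$. Let $\mathcal L$ be the space of symmetric matrices supported on the free pairs.

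For symmetric $X$, the condition $ZXZ'\perp\mathcal L$ says that the two eigenspaces of each reflection $e_i\mapsto e_{N-i}$ are orthogonal under $X$. Equivalently,

$$X_{ij}=X_{N-i,N-j}\qquad(0\le i,j\le N,\ \ N\in\{2q-1,2q\}).$$

Every symmetric Toeplitz matrix satisfies these equations. Conversely, they imply $X_{i+1,j+1}=X_{2q-1-i,\,2q-1-j}=X_{ij}$. Hence $ZXZ'\perp\mathcal L$ exactly when $X$ is Toeplitz.

Let $P$ be the orthogonal projector onto $\ker Z'$, choose $g$ with $Z'g=e_0$, and set

$$Q^0=gg'+P,\qquad\mathcal Q=\{Q\succeq0:Q-Q^0\in\mathcal L\}.$$

The diagonal is fixed, so redundant finite bounds can be placed on the free entries. If $W\succeq0$ and $W\bullet P=0$, the range of $W$ lies in that of $Z$. Consequently,

$$W\succeq0,\ \ W\perp\mathcal L,\ \ W\bullet P=0\quad\Longrightarrow\quad W=ZXZ'\ \text{ with $X\succeq0$ Toeplitz and }X_{00}=g'Wg.\tag{A.9}$$

Suppose $\mathcal Q$ contained no positive definite matrix. Separation would give a nonzero $W\succeq0$ with $W\perp\mathcal L$ and $W\bullet Q^0\le0$. Then $W\bullet P=g'Wg=0$. The matrix $X$ in (A.9) would have zero diagonal and so vanish, a contradiction.

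Thus $\mathcal Q$ is a box. By strong duality,

$$\sigma(y)^2=\min\{W\bullet Q^0:\ W\succeq yy',\ W\perp\mathcal L\},\tag{A.10}$$

and the minimum is attained.

*A face of the unit ball.* We claim that

$$\Phi:=\{y:\sigma(y)\le1,\ g'y=1\}=\{ZXe_0:\ X\succeq0\text{ Toeplitz},\ X_{00}=1\}.$$

Given such an $X$, we have $X\succeq Xe_0e_0'X$. So $W=ZXZ'$ is feasible in (A.10) for $y=ZXe_0$, with value one. Also $g'y=1$, and hence $y\in\Phi$.

Conversely, let $y\in\Phi$ and let $W$ be optimal in (A.10). Then

$$1\ge g'Wg+W\bullet P\ge(g'y)^2=1.$$

This forces $W\bullet P=0$ and $(W-yy')g=0$. By (A.9), $y=Wg=ZXe_0$ with $X$ as required.

Now suppose that $\hat u$ has an $(r,q)$-formulation on $Y$. By the strict monotonicity of $U$, so does $\{y\in Y:\sigma(y)\le\tau\}$ for every $\tau>0$. For small $\tau$, the constraint $\sum_iy_i\le1$ is redundant. Rescaling and adding the equation $g'y=1$ gives an $(r,q)$-formulation of $\Phi_+=\Phi\cap\mathbb R^n_+$.

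*Points and inequalities.* For $0<\theta<\pi/(4q)$, let $y(\theta)\in\Phi$ correspond to the positive semidefinite matrix $X_{ij}=\cos((i-j)\theta)$. Its coordinates $\cos(i\theta)\pm\cos((N-i)\theta)$ are positive, so $y(\theta)\in\Phi_+$.

For a set $\Theta$ of $q$ such angles, let $c\in\mathbb R^{2q+1}$ be the coefficient vector of the polynomial $\prod_{\theta\in\Theta}(z^2-2z\cos\theta+1)$. A point $y\in\Phi$ determines $Xe_0$, and hence $X$, linearly. Therefore $\phi_\Theta(y)=c'Xc$ is affine and nonnegative on $\Phi$. Evaluating the polynomial on the unit circle gives

$$\phi_\Theta(y(\omega))=\prod_{\theta\in\Theta}4(\cos\omega-\cos\theta)^2.\tag{A.11}$$

*The Ramsey argument.* Apply Proposition 1 to $\Phi_+$, and let $V_l(\theta)$ be the range of $A_l(y(\theta))$. Color each set of at most $q+1$ angles by the $r$ numbers $\dim\sum_\theta V_l(\theta)$. By Ramsey's theorem, there is an infinite set of angles on which these dimensions depend only on $l$ and on the number $j$ of angles. Denote them by $\kappa_l(j)$. Since

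$$0=\kappa_l(0)\le\kappa_l(1)\le\dots\le\kappa_l(q+1)\le q,$$

each $l$ has some $j\le q$ with $\kappa_l(j)=\kappa_l(j+1)$.

Choose a $q$-element subset $\Theta$ of the infinite set, and a further element $\omega$. Adding $\omega$ to a $j$-element subset of $\Theta$ does not increase the $l$th dimension. Hence

$$V_l(\omega)\subseteq\sum_{\theta\in\Theta}V_l(\theta)\qquad\forall l.$$

The function $\phi_\Theta$ vanishes at $y(\theta)$ for $\theta\in\Theta$. In its factorization, therefore, $\beta=0$ and $B_l$ annihilates $V_l(\theta)$ for every $\theta\in\Theta$. Then $B_l$ also annihilates $V_l(\omega)$, so $\phi_\Theta(y(\omega))=0$. This contradicts (A.11). □

**Proof of Proposition 5:** Let $\sigma_0=\max_{\mathcal T}\sigma$. The set $\{y\in Y:f(y)\le\rho\sqrt{a-1}\,\sigma_0\}$ has an $(r,q)$-formulation and contains $\mathcal T$. On this set $\sigma\le\rho\sigma_0$, so Theorem 2.1(b) applies. □

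**Proof of Theorem 3.1:** Write $\mathcal B=\{y:\sigma(y)\le1\}$.

(a) By (2.1), the ellipsoid contains $\mathcal B$ and is contained in $\sqrt n\,\mathcal B$. Its maximizer therefore satisfies $\mu'y\ge\sigma^*(\mu)$ and $\sigma(y)\le\sqrt n$.

(b) By Definition 3.1, the support function of $C$ is positive at every $\mu\ne0$. Hence

$$\nu(\mu)=\max_{y\in C}|\mu'y|$$

is a norm, and the support function of $C-C$ lies between $\nu$ and $2\nu$. Applying Definition 3.1 to $\mu$ or to $-\mu$, we find for each $\mu\ne0$ a point $y\in C\cup(-C)$ with

$$\mu'y=\nu(\mu),\qquad\sigma(y)\,\sigma^*(\mu)\le\rho\,\nu(\mu).\tag{A.12}$$

Let $\mu_0$ minimize and $\mu_1$ maximize $\nu$ on $\{\sigma^*=1\}$, with values $\nu_0$ and $\nu_1$. We claim that

$$\nu_1\le12\rho\,\nu_0.\tag{A.13}$$

Put $t=3\nu_0/\nu_1$. If $t>1/2$, the claim holds because $\rho\ge1$. Otherwise, let $\mu=\mu_0+t\mu_1$. The triangle inequality gives

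$$\sigma^*(\mu)\ge1/2,\qquad\nu(\mu)\ge t\nu_1-\nu_0=2\nu_0.$$

The point $y$ in (A.12) then satisfies

$$t\,\sigma(y)\ge t\,\mu_1'y=\nu(\mu)-\mu_0'y\ge\nu(\mu)-\nu_0\ge\nu(\mu)/2.$$

Substituting into (A.12) gives $\rho\ge1/(4t)$, which is (A.13).

Comparing support functions, we have $\nu_0\mathcal B\subseteq C-C\subseteq2\nu_1\mathcal B$. Let $\sigma_0=\max_{\mathcal T}\sigma$. The set $(\sigma_0/\nu_0)(C-C)$ contains $\mathcal T$ and has a $(2r,q)$-formulation. By (A.13), $\sigma\le24\rho\sigma_0$ on this set. Theorem 2.1(b) now gives $24\rho\ge\Gamma/q$. □
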